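# Optimal quadrature of the integral formula for Heaviside neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadrature rule applied to the integral formula of Kainen, Kůrková and Vogt, taken with its odd weight function, produces a one-hidden-layer Heaviside network. The exact order of accuracy of such networks is determined. Let $d\ge2$ and let $s\ge d+2$ be an integer. On the unit ball of $C^s$ functions supported in a bounded domain, the smallest worst-case $L_2$-error of an $n$-point rule has order $n^{-2s/(2s+d-1)}$. A product rule with nonnegative weights attains this order. No rule chosen independently of the target does better, even if it is random and has arbitrary real weights. Unrestricted networks have error $O(1/n)$, and it is shown that, for a nonconstant target, the weights of networks this accurate cannot converge to the weight function of the formula.

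**Keywords:** Heaviside perceptron network, integral formula, numerical quadrature, lower bound, best approximation, Radon transform, plane wave.

## 1 Introduction

A smooth compactly supported function $f$ of $d$ variables can be written as

$$f(x)=\int_{S^{d-1}\times\mathbb R}w_f(\mathbf e,b)\,\vartheta(\mathbf e\cdot x+b)\,d\mathbf e\,db,\tag{1}$$

where $\vartheta$ is the Heaviside function. This was shown for odd $d$ by Kůrková, Kainen and Kreinovich [7], and for all $d$ and $f\in C^{d+2}$ by Kainen, Kůrková and Vogt [5]. The latter paper observes that a quadrature rule turns (1) into a finite network. It also describes best approximation by $n$ units as an optimal quadrature. We ask how accurate a quadrature of (1) can be, and whether the best networks arise in this way.

Random sampling of integral formulas gives $L_2$-error $O(n^{-1/2})$ (Barron [1]; see also [7]). Stratified sampling gives $O(n^{-1/2-1/(2d)})$ (Makovoz [9]). The second order is also attained with inner parameters fixed in advance (Petrushev [14], Liu, Mao and Xu [8]). Mao and Xu [10] proved that the corresponding order for ReLU$^k$ networks on the sphere cannot be improved when the parameters are antipodally quasi-uniform. Networks with freely chosen parameters reach $O(n^{-1}\log n)$ for sufficiently smooth targets (Siegel and Xu [15]).

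We show that quadrature has an exact order of its own, strictly between these. For $d\geq 2$ and the class $C^{d+2}$ of [5], the best rule chosen independently of $f$ has worst-case $L_2$-error of order

$$n^{-(2d+4)/(3d+3)}$$

on a bounded domain. The exponent is $8/9$ in the plane and tends to $2/3$ as $d$ grows. The lower bound places no restriction on the nodes or on the signs and sizes of the weights. We also show that, for a nonconstant target, the weights of best approximations do not converge to $w_f$.

## 2 Preliminaries

### 2.1 Heaviside networks and the integral formula

Throughout, $d\ge2$, $\Omega\subset\mathbb R^d$ is a bounded domain, such as the open unit cube, and $\|\cdot\|$ is the norm of $L_2(\Omega)$. The open ball of radius $r$ about the origin is $B_r$, and $H^s$ is the $L_2$-Sobolev space. We write $x=(x',x_d)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

Let $P=S^{d-1}\times\mathbb R$. The words *odd* and *even* refer to the map $(\mathbf e,b)\mapsto(-\mathbf e,-b)$. For a finite measure $\mu$ on $P$ and $h\in L_1(\mathbb R^d)$, put

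$$T\mu(x)=\int_P\vartheta(\mathbf e\cdot x+b)\,d\mu,\qquad T^*h(\mathbf e,b)=\int h(x)\vartheta(\mathbf e\cdot x+b)\,dx.$$

A measure is *$n$-atomic* if it is a linear combination of at most $n$ point masses. In that case $T\mu$ is a network with at most $n$ units.

For $f$ compactly supported and in $H^{d+2}$, or for $f$ a Schwartz function, define

$$u_{\mathbf e}(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\rho|^{d-1}\hat f(\rho\mathbf e)e^{i\rho t}\,d\rho,\qquad w_f(\mathbf e,b)=u_{\mathbf e}'(-b).\tag{2}$$

Fourier inversion in polar coordinates gives $f(x)=\int u_{\mathbf e}(\mathbf e\cdot x)\,d\mathbf e$, which is (1).

For odd $d$, (2) is the weight of [5, 7]. For even $d$ it is the odd part of the weight printed in [5]; an even weight contributes only a constant to (1). In this paper $w_f$ always means the odd weight (2), which is the one given by Radon inversion (compare [13]).

We use two standard facts. First, $\hat f(\rho\mathbf e)$ is the Fourier transform of the integrals of $f$ over the hyperplanes normal to $\mathbf e$. Hence, for $f$ supported in a fixed ball,

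$$\sup_{\mathbf e}\|u_{\mathbf e}\|_{H^3(\mathbb R)}\le C\|f\|_{H^{d+2}},\tag{3}$$

and $w_f$ is continuous. Second,

$$w_f(\mathbf e,b)=c_d\,\langle k_d(\mathbf e\cdot x+b),f\rangle,\qquad c_d\ne0,\tag{4}$$

where $k_d=\delta^{(d)}$ for odd $d$, and $k_d$ is the principal-value distribution $t^{-d-1}$ for even $d$.

### 2.2 Quadrature rules

An *$n$-point rule* is a real $n$-atomic measure $\nu=\sum_i\lambda_i\delta_{(\mathbf e_i,b_i)}$ on $P$. Applied to (1), it gives the network

$$Q_\nu f(x)=\sum_i\lambda_i\,w_f(\mathbf e_i,b_i)\,\vartheta(\mathbf e_i\cdot x+b_i).$$

A *random $n$-point rule* is a random measure of this kind whose distribution does not depend on $f$. Deterministic rules are a special case.

Rigid motions and dilations of $\mathbb R^d$ carry (1) to itself and rules to rules. We therefore normalize $\Omega$ as convenient. The letters $c,C$ denote positive constants that may depend on $d$, $s$, $\Omega$, fixed auxiliary functions and fixed exponents.

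## 3 Quadrature of the integral formula

### 3.1 The Quadrature theorem

**Theorem 1** *Let $d\ge2$ and let $s\ge d+2$ be an integer. There are $c,C>0$, depending only on $d$, $s$ and $\Omega$, such that the following hold for every $n\ge1$.*

*(i) There is an $n$-point rule $\nu$ with nonnegative weights such that every $f\in H^s(\mathbb R^d)$ supported in $\Omega$ satisfies*

$$\|f-Q_\nu f\|\le C\,n^{-2s/(2s+d-1)}\|f\|_{H^s}.$$

*(ii) For every random $n$-point rule $\nu$ there is $f\in C_c^\infty(\Omega)$ with $\|f\|_{C^s}\le1$ and*

$$\big(\mathbb E\|f-Q_\nu f\|^2\big)^{1/2}\ge c\,n^{-2s/(2s+d-1)}.$$

The order is thus the same on the unit balls of $C^s$ and $H^s$. It is also unchanged if the supports may lie in a fixed ball containing $\Omega$. This covers functions on the cube extended as in [5].

### 3.2 A product rule

**Proof of Theorem 1(i)**

Assume $\Omega\subset B_1$ and $\|f\|_{H^s}\le1$. Let $N$ be a positive integer and put $K=N^{s-(d-1)/2}$. We construct a rule with $O(N^{d-1}K)=O(N^{s+(d-1)/2})$ nodes and error $O(N^{-s})$. This suffices, since the zero rule handles bounded $n$.

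*Directions.* By Bondarenko, Radchenko and Viazovska [3], there are $J\asymp N^{d-1}$ points $\mathbf e_j\in S^{d-1}$, at mutual distances at least $c/N$, for which the equal weights $\omega=|S^{d-1}|/J$ integrate all polynomials of degree at most $N$ exactly. For $d=2$ take equally spaced points.

Let $\Lambda$ be the sum of the length measures on the sets $\{\rho\mathbf e_j:|\rho|\ge N/10\}$. By separation, $\Lambda$ gives mass at most $C$ to each unit ball. If $g$ is supported in $B_1$ and $\chi\in C_c^\infty$ equals 1 there, then $|\hat g|^2\le C|\hat g|^2*|\hat\chi|$. This gives the Plancherel–Pólya inequality

$$\int|\hat g|^2\,d\Lambda\le C\|g\|_2^2.\tag{5}$$

Split functions of one variable as $v=v^{\rm lo}+v^{\rm hi}$ at the frequency $|\rho|=N/10$. The dual form of (5) is

$$\Big\|\sum_jv_j^{\rm hi}(\mathbf e_j\cdot x)\Big\|^2\le C\sum_j\|v_j^{\rm hi}\|_{L_2(\mathbb R)}^2.\tag{6}$$

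We claim that

$$\Big\|f-\omega\sum_ju_{\mathbf e_j}(\mathbf e_j\cdot x)\Big\|\le CN^{-s}.\tag{7}$$

The function $\int u^{\rm hi}_{\mathbf e}(\mathbf e\cdot x)\,d\mathbf e$ is the part of $f$ with frequencies $|\xi|\geq N/10$, so its norm is $O(N^{-s})$. By (6), and by (5) applied to the derivatives of $f$ of order $s$,

$$\Big\|\omega\sum_ju^{\rm hi}_{\mathbf e_j}(\mathbf e_j\cdot x)\Big\|^2\le C\omega^2\int|\xi|^{2d-2}|\hat f|^2\,d\Lambda\le CN^{-2s}.$$

For $|\rho|<N/10$ and $x,y\in B_1$, the function $\mathbf e\mapsto e^{i\rho\mathbf e\cdot(x-y)}$ is within $(N/5)^{N+1}/(N+1)!$ of a polynomial of degree $N$. The cubature error for $u^{\rm lo}_{\mathbf e}(\mathbf e\cdot x)$ is therefore exponentially small in $N$. This proves (7).

*Biases in a bounded interval.* Take $\chi\in C_c^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Put $y_j(b)=\chi(b)w_f(\mathbf e_j,b)$. By (3), these functions are bounded in $H^2(\mathbb R)$. Use the nodes $(\mathbf e_j,k/K)$, $k\in\mathbb Z$, with weights $\omega\chi(k/K)/K$.

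Let $\Theta(t)=t-\lfloor t\rfloor-\frac12$, and let $\Theta_1$ be its bounded periodic primitive. Integration by parts gives, for almost every $t$,

$$\frac1K\sum_{k/K\ge-t}y_j(k/K)-\int_{-t}^\infty y_j\,db=v_j(t)+\frac1K\int_{-t}^\infty y_j'(b)\Theta(Kb)\,db,$$

where $v_j(t)=K^{-1}y_j(-t)\Theta(-Kt)$. A second integration by parts shows that the last term is $O(K^{-2})$.

Clearly $\|v_j\|_2\le C/K$. Expressing $\Theta$ through $\Theta_1$, we can also write $v_j=K^{-2}(g_1'+g_2)$ with $\|g_1\|_2,\|g_2\|_2\le C$. Hence $\|v_j^{\rm lo}\|_2\le CNK^{-2}$. Apply (6) to the high parts and the triangle inequality to the rest. The total error of this step is at most

$$C\omega J^{1/2}K^{-1}+CNK^{-2}\le CN^{-s}.$$

*Large biases.* On $\Omega$, the weight $(1-\chi)w_f$ contributes in direction $\mathbf e_j$ the constant $\int_2^\infty(1-\chi(b))w_f(\mathbf e_j,b)\,db$. By (4) this vanishes for odd $d$. For even $d$, the substitution $b=1/t$ turns it into

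$$c_d\int_0^{1/2}(1-\chi(1/t))\,t^{d-1}\int f(x)(1+t\,\mathbf e_j\cdot x)^{-d-1}dx\,dt.$$

The integrand in $t$ has uniformly bounded derivatives of each order. The $N$-point Gauss–Legendre rule therefore has error $O(N^{-s})$. It adds $JN\le JK$ nodes with nonnegative weights, and their units equal 1 on $\Omega$. Together with (7), this completes the proof. □

Products of a spherical cubature and a grid of biases appear in [14] and, for other activation functions, in [2, 4]. The rule above uses far more biases per direction than the angular resolution $N$. The gain comes from the near-orthogonality (6) of the sawtooth errors.

### 3.3 Networks as measures on a set of hyperplanes

From now on assume $B_{12}\subset\Omega$, and put $Z=S^{d-1}\times[-8,8]$. For a measure $\mu$ on $P$, let $\|\mu\|_{(m)}$ be the supremum of $|\langle\mu,\psi\rangle|$ over smooth odd $\psi$ supported in $Z$ with $\|\psi\|_{C^m}\le1$.

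A hyperplane with $\mathbf e_d\ne0$ has the equation $a\cdot x'+x_d+\beta=0$. We use

$$p=(a,\beta)=(\mathbf e'/\mathbf e_d,\ b/\mathbf e_d)\in\mathbb R^d$$

as a chart. A function $G(p)$ defines the odd function $G^o(\mathbf e,b)=\operatorname{sgn}(\mathbf e_d)G(p)$, taken to be zero when $\mathbf e_d=0$. A function on $P$ is read in the chart through the hemisphere $\mathbf e_d>0$.

The first lemma allows us to treat weights of arbitrary size.

**Lemma 1** *If $\mu$ is $n$-atomic, then $\|\mu\|_{(1)}\le Cn^2\|T\mu\|$.*

**Proof**

By a partition of unity and a rotation, it suffices to take $\psi=G^o$, where $\|G\|_{C^1}\le C$ and $G$ is supported in $\{|a|+|\beta|\le9\}$. Let $p_i=(a_i,\beta_i)$ be the atoms with $\mathbf e_d\neq0$, and let $c_i$ be their masses multiplied by $\operatorname{sgn}(\mathbf e_d)$. For $z\in\mathbb R^{d-1}$ with $|z|\le1$, put $y_i=-a_i\cdot z-\beta_i$. Then

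$$\langle\mu,\psi\rangle=\sum_ic_iG(p_i),\qquad \partial_yT\mu(z,y)=\sum_ic_i\,\delta(y-y_i).$$

For each pair $i,j$, the set of $z$ with $|y_i-y_j|<\delta|p_i-p_j|$ has measure at most $C\delta$. Take $\delta=cn^{-2}$. Then all pairs satisfy $|y_i-y_j|\ge\delta|p_i-p_j|$ for $z$ in at least half of the ball.

For such $z$, the map $y_i\mapsto G(p_i)$ is bounded and $Cn^2$-Lipschitz, and it vanishes when $|y_i|>9$. Extend it to a $Cn^2$-Lipschitz function $\Psi$ supported in $[-10,10]$. Then

$$|\langle\mu,\psi\rangle|=\Big|\int\Psi'(y)\,T\mu(z,y)\,dy\Big|\le Cn^2\int_{-10}^{10}|T\mu(z,y)|\,dy.$$

Averaging over these $z$ proves the lemma. □

The values of a network on $\Omega$ control the Fourier transform of its weights in a double cone. This is the "bow-tie" region of tomography [12, 16]. Put

$$\Gamma=\{\eta:|\eta'|\le|\eta_d|\},\qquad\Gamma_L=\{\eta\in\Gamma:|\eta_d|\ge L\},\qquad\Gamma_L^+=\Gamma_L\cap\{\eta_d>0\}.$$

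Write $\eta\in\Gamma_1^+$ as $t(z,1)$, with $t\ge1$ and $|z|\le1$. A family indexed by $\eta$ is *negligible* if each of the seminorms in question is $O(t^{-M})$ for every $M$, uniformly in $z$.

**Lemma 2** *Let $\phi\in C_c^\infty(\{|p|<1\})$ and $G_\eta(p)=\phi(p)e^{-i\eta\cdot p}$. For $\eta\in\Gamma_1^+$ there are complex functions $h_\eta,f_\eta\in C_c^\infty(B_8)$ with $\int h_\eta=0$ such that:*

*(a) $T^*h_\eta-G_\eta^o$ and $w_{f_\eta}-G_\eta^o$ are negligible in $C^\infty(Z)$;*

*(b) $\big\|\int c(\eta)h_\eta\,d\eta\big\|_2^2\le C\int|c(\eta)|^2|\eta|^{d+1}d\eta$ for compactly supported $c\in L_2(\Gamma_1^+)$;*

*(c) $|\partial^\alpha f_\eta(x)|\le C_{\alpha,M}\,t^{|\alpha|-1}(1+t|x'-z|)^{-M}$ for all $\alpha$ and $M$.*

**Proof**

Choose $\kappa\in C_c^\infty(\frac12,2)$ equal to 1 on $[\frac34,\frac54]$, and put

$$g_\eta(a,\tau)=\kappa(\tau/t)\int G_\eta(a,\beta)e^{i\tau\beta}d\beta,\qquad \tilde G_\eta(a,\beta)=\frac1{2\pi}\int g_\eta(a,\tau)e^{-i\tau\beta}d\tau.$$

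The first integral decreases rapidly in $|\tau-t|$. Hence $\tilde G_\eta-G_\eta$ is negligible with all its derivatives.

Define Schwartz functions $H_\eta$ and $F_\eta$, with spectra in $\{\xi_d>0\}$, by

$$\hat H_\eta(\tau a,\tau)=-i\tau\,g_\eta(a,\tau),\qquad\hat F_\eta(\xi)=2(2\pi)^{d-1}|\xi|^{-d-1}\hat H_\eta(\xi).$$

By (2) and the definition of $T^*$,

$$w_{F_\eta}(\mathbf e,b)=T^*H_\eta(\mathbf e,b)=\frac1{2\pi}\int\frac i\rho\,\hat H_\eta(\rho\mathbf e)e^{-i\rho b}d\rho=\tilde G_\eta^o(\mathbf e,b).$$

Fourier inversion, with $d\xi=\tau^{d-1}da\,d\tau$, gives two expressions for $H_\eta$:

$$H_\eta(x)=c_1\int\tau^d\kappa(\tau/t)\,\hat\phi(tz-\tau x',t-\tau)e^{i\tau x_d}d\tau=c_1t^{d+1}\int G_\eta(p)\,k\big(t(a\cdot x'+x_d+\beta)\big)\,dp.$$

Here $c_1$ is a constant and $k$ is a fixed Schwartz function. The same formulas hold for $F_\eta$, with different $c_1$ and $k$, after replacing $\tau^d$ by $\tau^{-1}$, $t^{d+1}$ by 1, and $\phi$ by $(1+|a|^2)^{-(d+1)/2}\phi$.

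On the support of $\kappa(\tau/t)$ we have

$$|tz-\tau x'|+|t-\tau|\ge c\,(t|x'-z|+|t-\tau|).$$

The first expression therefore gives the bound in (c) for $F_\eta$, and the same bound multiplied by $t^{d+1}$ for $H_\eta$.

Now let $|x|\ge7$. If $|x_d|\le2(1+|x'|)$, then $|x'|\ge2$ and $|x'-z|\ge c|x|$. Otherwise $|a\cdot x'+x_d+\beta|\ge c|x|$ on the support of $\phi$, and we use the second expression. In both cases every derivative of $H_\eta$ and $F_\eta$ is $O((t|x|)^{-M})$ for every $M$.

Take $\chi\in C_c^\infty(B_8)$, nonnegative and equal to 1 on $B_7$. Set

$$f_\eta=\chi F_\eta,\qquad h_\eta=\chi\Big(H_\eta-\frac{\int\chi H_\eta}{\int\chi}\Big).$$

Since $\int H_\eta=0$, the differences $f_\eta-F_\eta$ and $h_\eta-H_\eta$ are negligible in the Schwartz space. The maps $f\mapsto w_f$ and $T^*$ are continuous from that space to $C^\infty(Z)$. This proves (a) and (c).

Finally, Plancherel's theorem, first in $x$ and then in $a$, gives

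$$\Big\|\int c(\eta)H_\eta\,d\eta\Big\|_2^2=C\int_{\zeta_d>0}\zeta_d^{d+1}\Big|\int c(\eta)\kappa(\zeta_d/\eta_d)\hat\phi(\eta-\zeta)\,d\eta\Big|^2d\zeta.$$

Here $\zeta_d\le2\eta_d$, so Young's inequality gives (b) for $H_\eta$. The passage from $H_\eta$ to $h_\eta$ is a fixed bounded operator on $L_2$. □

For a finite measure $\mu$ on $P$, define a compactly supported measure $\mu_\phi$ on $\mathbb R^d$ by $\langle\mu_\phi,G\rangle=\langle\mu,(\phi G)^o\rangle$. If $\mu$ is $n$-atomic, so is $\mu_\phi$.

Since $\int h_\eta=0$, the function $T^*h_\eta-G_\eta^o$ is odd and supported in $Z$. By (a),

$$\widehat{\mu_\phi}(\eta)=\int T\mu\;h_\eta\,dx+O(t^{-M}\|\mu\|_{(m)}).$$

The dual form of (b) now yields, for all $L\ge1$, $m$ and $M$,

$$\int_{\Gamma_L^+}|\widehat{\mu_\phi}(\eta)|^2|\eta|^{-d-1}d\eta\le C\|T\mu\|^2+C_{M,m}L^{-M}\|\mu\|_{(m)}^2.\tag{8}$$

If $\mu$ and $\phi$ are real, (8) also holds on $\Gamma_L$.

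The next lemma says that a measure with few atoms has substantial Fourier mass either far out in the cone or at moderate frequencies. It is a localized, directional inequality of the type used in discrepancy theory (see Montgomery [11]).

**Lemma 3** *Let $\gamma$ be an $n$-atomic measure on $\mathbb R^d$, let $N,L\ge1$, and let $M>d$. Put*

$$A=\int_{\Gamma_L}|\hat\gamma|^2|\zeta|^{-d-1}d\zeta,\qquad B=\int_{\Gamma\setminus\Gamma_L}|\hat\gamma|^2d\zeta+\int_{\mathbb R^d}|\hat\gamma|^2(1+|\zeta|/N)^{-M}d\zeta.$$

*Then, with $C$ depending only on $d$ and $M$,*

$$|\hat\gamma(0)|^2\le C\,n\,N^{-(d-1)/2}\sqrt{AB}.$$

**Proof**

First let $\rho$ be a $k$-atomic measure on $\mathbb R$ and let $K>0$. The function $v(y)=(1-K\operatorname{dist}(y,\operatorname{supp}\rho))_+$ equals 1 at the atoms, and $\int(K^2v^2+v'^2)\le4kK$. By Parseval's formula and the Cauchy–Schwarz inequality,

$$|\hat\rho(0)|^2=\Big|\int v\,d\rho\Big|^2\le Ck\int\frac{K}{K^2+\tau^2}|\hat\rho(\tau)|^2d\tau.\tag{9}$$

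Take $\varphi\in C_c^\infty(B_1)$ with integral 1, and put $\varphi_q(p)=\varphi(N(p-q))$. Let $k(q)$ be the number of atoms of $\gamma$ within distance $1/N$ of $q$. Then

$$\int k(q)\,dq\le CnN^{-d},\qquad\int\langle\gamma,\varphi_q\rangle\,dq=N^{-d}\hat\gamma(0).$$

For $|z|\le\frac12$, the image of $\varphi_q\gamma$ under $p\mapsto a\cdot z+\beta$ is $k(q)$-atomic. Its Fourier transform is $\widehat{\varphi_q\gamma}(\tau z,\tau)$. Apply (9) to it, average over $z$, and use the Cauchy–Schwarz inequality in $q$. Plancherel's theorem in $q$ gives

$$\int|\widehat{\varphi_q\gamma}(\xi)|^2dq=CN^{-2d}\int|\hat\gamma(\zeta)|^2\,\big|\hat\varphi((\xi-\zeta)/N)\big|^2d\zeta.$$

We obtain

$$|\hat\gamma(0)|^2\le CnN^{-d}\int|\hat\gamma(\zeta)|^2W(\zeta)\,d\zeta,$$

where

$$W(\zeta)=\int_{|z|\le1/2}\int_{\mathbb R}\frac K{K^2+\tau^2}\Big|\hat\varphi\Big(\frac{\tau(z,1)-\zeta}N\Big)\Big|^2d\tau\,dz.$$

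We bound $W$ in three regions.

- For every $\zeta$, integrating first in $\tau$ gives $W(\zeta)\le CN/K$. We use this on $\Gamma\setminus\Gamma_L$.
- If $\zeta\notin\Gamma$, then $|\tau(z,1)-\zeta|\ge c|\zeta|$. Hence $W(\zeta)\le C(N/K)(1+|\zeta|/N)^{-M}$.
- If $\zeta\in\Gamma_L$, the range $|\tau|\le|\zeta_d|/2$ satisfies the preceding bound. In the remaining range substitute $\xi=\tau(z,1)$, so that $d\xi=|\tau|^{d-1}d\tau\,dz$. That range contributes at most $CKN^d|\zeta|^{-d-1}$.

Therefore $|\hat\gamma(0)|^2\le Cn(KA+K^{-1}N^{1-d}B)$ for every $K>0$. Minimizing over $K$ proves the lemma. □

### 3.4 The lower bound

A rule that is accurate for one fixed smooth target makes $A$ small. A rule that is accurate for rapidly oscillating targets keeps $B$ bounded. Lemma 3 then forces $n$ to be large.

**Proof of Theorem 1(ii)**

Let $\varepsilon$ be the supremum of $(\mathbb E\|f-Q_\nu f\|^2)^{1/2}$ over $f\in C_c^\infty(\Omega)$ with $\|f\|_{C^s}\le1$. Put

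$$N=n^{2/(2s+d-1)},\qquad\theta=\varepsilon N^s.$$

We must bound $\theta$ from below. We may assume that $\theta\le1$. We may also assume that $n$ is large, since an $n$-point rule is an $n'$-point rule for every $n'\ge n$.

Let $\sigma=\nu-d\mathbf e\,db$, so that $T(w_f\sigma)=Q_\nu f-f$. For complex $f$ the root mean square of this error is at most $C\varepsilon\|f\|_{C^s}$.

*Step 1: a crude bound on the rule.* Let $[\sigma]$ be the supremum of $|\langle\sigma,\psi\rangle|$ over smooth even $\psi$ supported in $Z$ with $\|\psi\|_{C^1}\le1$.

By (4), each point of $Z$ admits a real $f\in C_c^\infty(B_{12})$ with $w_f\ne0$ at that point. By compactness, finitely many such functions $f^{(j)}$ satisfy $D=\sum_jw_{f^{(j)}}^2>0$ on $Z$. Write

$$\psi=\sum_jw_{f^{(j)}}\cdot\frac{w_{f^{(j)}}\psi}{D}.$$

The second factors are odd. Lemma 1, applied to the measures $w_{f^{(j)}}\nu$, gives $[\sigma]\le C+Cn^2\sum_j\|Q_\nu f^{(j)}\|$. Hence

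$$\mathbb E[\sigma]^2\le Cn^4.\tag{10}$$

Also $\|w_f\sigma\|_{(1)}\le C\|w_f\|_{C^1(Z)}[\sigma]$ for smooth $f$. Since $n$ is a fixed power of $N$, an error $O(N^{-M})$ with arbitrary $M$ absorbs the factor $n^4$.

*Step 2: one smooth target.* Fix a real $f_0\in C_c^\infty(B_{12})$ with $w_{f_0}>0$ at the origin of the chart. Fix a nonzero $\phi\ge0$ as in Lemma 2, supported where $w_{f_0}>0$. Let $\gamma=(w_{f_0}\nu)_\phi$, which is $n$-atomic.

The measure $(w_{f_0}\,d\mathbf e\,db)_\phi$ has the density

$$\Phi=2(1+|a|^2)^{-(d+1)/2}w_{f_0}\phi\in C_c^\infty,$$

and $\hat\Phi(0)>0$. We have $\hat\gamma=\hat\Phi+S$, where

$$S(\zeta)=\langle\sigma,w_{f_0}G_\zeta^o\rangle.$$

Let $A$ and $B$ be as in Lemma 3, with $L=N$. By (8), (10) and the rapid decay of $\hat\Phi$,

$$\mathbb EA\le C(\varepsilon^2+N^{-2s-2})=CN^{-2s}(\theta^2+N^{-2}).\tag{11}$$

*Step 3: oscillating targets.* Choose a real $\phi_1\in C_c^\infty(\{|p|<1\})$ that agrees with $w_{f_0}$ on the support of $\phi$. Let $f_\xi$ be the functions of Lemma 2 for $\phi_1$. Take $\xi=t(z,1)$ with $t\ge2$ and $|z|\le\frac12$.

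The map $f\mapsto w_f$ commutes with complex conjugation. So $w_{\bar f_\xi}$ differs negligibly on $Z$ from $(\phi_1e^{i\xi\cdot p})^o$. Moreover,

$$(\phi_1e^{i\xi\cdot p})^o\,G^o_{\xi+\zeta}=w_{f_0}G_\zeta^o.$$

Hence, for $|\zeta|\le t/4$,

$$\widehat{(w_{\bar f_\xi}\sigma)_\phi}(\xi+\zeta)=S(\zeta)+O(t^{-M}[\sigma]).$$

These points $\xi+\zeta$ lie in $\Gamma^+_{3t/4}$, and $\|w_{\bar f_\xi}\|_{C^1(Z)}\le Ct$. By (8),

$$\int_{|\zeta|\le t/4}|S|^2d\zeta\le Ct^{d+1}\|Q_\nu\bar f_\xi-\bar f_\xi\|^2+C_Mt^{-M}[\sigma]^2.\tag{12}$$

Now let $z$ range over the points of $t^{-1}\mathbb Z^{d-1}$ with $|z|\le\frac12$. There are at least $ct^{d-1}$ of them. By Lemma 2(c), $\|\sum_z\pm\bar f_\xi\|_{C^s}\le Ct^{s-1}$ for every choice of signs. Averaging over the signs gives

$$\sum_z\mathbb E\|Q_\nu\bar f_\xi-\bar f_\xi\|^2\le C\varepsilon^2t^{2s-2}.$$

Averaging (12) over $z$, we get

$$\mathbb E\int_{|\zeta|\le t/4}|S|^2d\zeta\le C\varepsilon^2t^{2s}+C_Mt^{-M}n^4.$$

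Fix $M_0>2s$. Use this estimate for $t=2^{j+2}N$, $j\ge0$, and sum. The result is

$$\mathbb E\int|S|^2(1+|\zeta|/N)^{-M_0}d\zeta\le C(\theta^2+N^{-2}).\tag{13}$$

*Step 4: conclusion.* Take $M=M_0$ in Lemma 3. Since $\Gamma\setminus\Gamma_N\subset B_{2N}$, (13) gives $\mathbb EB\le C$. Lemma 3, (11) and the identity $n=N^{s+(d-1)/2}$ then give

$$\mathbb E|\hat\gamma(0)|^2\le CnN^{-(d-1)/2}(\mathbb EA)^{1/2}(\mathbb EB)^{1/2}\le C(\theta+N^{-1}).$$

The function $S$ is the Fourier transform of a measure supported in the unit ball. It is therefore reproduced by convolution with a fixed Schwartz function. So (13) also gives $\mathbb E|S(0)|^2\le C(\theta^2+N^{-2})$. Consequently

$$0<\hat\Phi(0)^2\le2\,\mathbb E|\hat\gamma(0)|^2+2\,\mathbb E|S(0)|^2\le C(\theta+N^{-1}).$$

For large $n$ this bounds $\theta$ from below. □

### 3.5 Comparison with best approximation

Unrestricted networks do better than any rule. The following estimate is the bound of Siegel and Xu [15] for this class, without its logarithm. Like theirs, it starts from a Fourier series.

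**Proposition 1** *If $f\in H^{d+2}(\mathbb R^d)$ is supported in a fixed ball, then for every $n$ there is an $n$-atomic $\mu$ with $\|f-T\mu\|\le C\|f\|_{H^{d+2}}/n$.*

**Proof**

Let $\|f\|_{H^{d+2}}\le1$. After a dilation, $\Omega$ and the support lie in $(-\pi,\pi)^d$. Write

$$f=c_0+\sum_{k\in\mathbb Z^d\setminus\{0\}}c_k\cos(k\cdot x+\theta_k),\qquad c_k\ge0,$$

and put $V_k=|k|c_k$. Hölder's inequality gives

$$\sum V_k^{2/3}\le\Big(\sum|k|^{2d+4}c_k^2\Big)^{1/3}\Big(\sum|k|^{-d-1}\Big)^{2/3}\le C.$$

Truncate the series with error at most $1/n$. Replace each remaining nonzero plane wave $g_k$ by

$$\delta_k\lfloor g_k/\delta_k+U_k\rfloor,\qquad\delta_k=V_k^{1/3}/n,$$

where the $U_k$ are independent and uniform on $[0,1)$.

This replacement is unbiased and has variance at most $\delta_k^2$. Almost everywhere on the cube it is a constant plus a sum of Heaviside units, whose expected number is at most $CV_k/\delta_k$. The expected squared error is thus $O(n^{-2})$, and the expected number of units is $O(n)$. By Markov's inequality, some realization satisfies both bounds. One further unit supplies the constant, and rescaling $n$ finishes the proof. □

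Theorem 1 leaves open whether a rule designed for a single target can reach the order $1/n$. The next theorem excludes this for rules that converge to the integral. Let $P_\Omega\subset P$ be the open set of parameters whose hyperplanes meet $\Omega$.

**Theorem 2** *Let $d\ge2$ and let $f\in C^{d+2}(\mathbb R^d)$ be compactly supported. For $n$ in an infinite set, let $\mu_n$ be real $n$-atomic measures with $\|f-T\mu_n\|=O(1/n)$. Suppose that the odd parts of the $\mu_n$ converge on $P_\Omega$, as distributions, to $\mu$. Then $\mu$ vanishes on every open subset of $P_\Omega$ on which it belongs locally to $H^{-(d-1)/2}$. In particular, if $f$ is not constant on $\Omega$, then $\mu\ne w_f$.*

**Proof**

Consider a point of such an open set. By a similarity, make it the origin of the chart and arrange that $B_{12}\subset\Omega$. Then $Z\subset P_\Omega$.

Let $\phi$ be real, with support so near the origin that $\gamma=\mu_\phi$ belongs to $H^{-(d-1)/2}(\mathbb R^d)$. It suffices to show that $\hat\gamma(0)=0$ for every such $\phi$.

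Put $\sigma_n=\mu_n-w_f\,d\mathbf e\,db$ and $\gamma_n=(\mu_n)_\phi$. By the Banach–Steinhaus theorem, $\|\sigma_n\|_{(m)}$ is bounded for some $m$. We have $\hat\gamma_n=\hat\Phi+S_n$, where $\Phi\in L_2$ is fixed and $S_n=\widehat{(\sigma_n)_\phi}$. Also $|\hat\gamma_n(\zeta)|\le C(1+|\zeta|)^m$, and $\hat\gamma_n\to\hat\gamma$ pointwise.

Apply Lemma 3 to $\gamma_n$, with $N$ fixed, $L=n^{2/(d+1)}$ and $M>2m+d$. By (8),

$$A\le C(n^{-2}+L^{-d-1})\le Cn^{-2}.$$

For $1\le2^j\le L$, (8) bounds the integral of $|S_n|^2$ over $\Gamma_{2^j}\setminus\Gamma_{2^{j+1}}$ by

$$C2^{j(d+1)}\big(n^{-2}+2^{-j(d+2)}\big).$$

These bounds have a bounded sum, and $S_n$ is bounded on $\Gamma\setminus\Gamma_1$. Hence $\int_{\Gamma\setminus\Gamma_L}|\hat\gamma_n|^2\le C$.

Let $n\to\infty$ and use dominated convergence in the other term of $B$. With $C$ independent of $N$, we obtain

$$|\hat\gamma(0)|^4\le CN^{1-d}+C\int|\hat\gamma(\zeta)|^2(N+|\zeta|)^{1-d}d\zeta.$$

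The right side tends to zero as $N\to\infty$. This proves the first assertion.

If $\mu=w_f$, then $\mu$ is continuous, so it vanishes on $P_\Omega$. But then $\nabla f(x)=\int w_f(\mathbf e,-\mathbf e\cdot x)\,\mathbf e\,d\mathbf e=0$ on $\Omega$. □

The exponent $(d-1)/2$ cannot be increased. If $f$ is a smooth nonconstant plane wave on $\Omega$, then Riemann sums in one direction have error $O(1/n)$. Their weights converge to a measure on a line in $P$, whose odd part is nonzero and belongs locally to $H^{-\alpha}$ for every $\alpha>(d-1)/2$.

**Corollary 1** *Let $f$ be as in Theorem 2 and not constant on $\Omega$.*

*(i) If $T\mu_n$ are best approximations to $f$ in $L_2(\Omega)$ by at most $n$ units, then no subsequence of the $\mu_n$, or of their odd parts, converges to $w_f$ as distributions on $P_\Omega$.*

*(ii) Let $\nu_n$ be $n$-point rules, possibly depending on $f$, such that $\int\psi\,d\nu_n\to\int\psi\,d\mathbf e\,db$ for every $\psi\in C_c(P)$. Then $n\|f-Q_{\nu_n}f\|\to\infty$.*

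**Proof**

Part (i) follows from Proposition 1 and Theorem 2. For (ii), $w_f\nu_n\to w_f$ as distributions. By Theorem 2, no subsequence has error $O(1/n)$. □

Best approximations on the cube exist by [6], so (i) applies to the networks that [5] describes as optimal quadratures.

## 4 Discussion

For $s\ge d+2$, reaching worst-case accuracy $\varepsilon$ by a quadrature of (1) takes on the order of $\varepsilon^{-1-(d-1)/(2s)}$ units. An unrestricted network needs only $O(\varepsilon^{-1})$. Randomization, negative weights and irregular nodes do not close this gap.

The optimal rule is strongly anisotropic. It has about $\varepsilon^{-(d-1)/s}$ directions, with about $\varepsilon^{-1+(d-1)/(2s)}$ biases in each. On a bounded domain, this arrangement lets fixed nodes surpass the order $n^{-1/2-1/(2d)}$ associated with quasi-uniform parameters.

Theorem 2 shows that the best networks are not discretizations of (1) even asymptotically. If their weights have a distributional limit, then near every point of its support that limit is too singular to belong to $H^{-(d-1)/2}$.

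The lower bound of Theorem 1 concerns output weights of the form $\lambda_iw_f(\mathbf e_i,b_i)$. It does not apply to fixed hidden units whose output weights are arbitrary functionals of $f$. We have not determined the optimal order for $s<d+2$, the order in $L_p$ for $p\ne2$, or the dependence of the constants on $d$.
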